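# The Bayesian Regret of Quantum Bayesian Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

*Bayesian optimization* (BO) models an unknown reward function as a draw from a *Gaussian process* (GP) prior. Quantum reward oracles are known to reduce its regret, but the existing guarantees concern functions of bounded RKHS norm, a class of prior probability zero. They are polynomial in the horizon $T$ for Matérn kernels, and they have the dimension $d$ in the exponent of $\log T$ for the squared exponential kernel. We determine the optimal quantum regret under the prior itself. For the squared exponential prior it is $\Theta\big(\log T\,(\log\log T/\log\log\log T)^d\big)$. For a Matérn prior it is *polylogarithmic for every smoothness $\nu$ and every dimension*, with a phase transition at $\nu=2$: it is $\Theta((\log T)^{1+d/(2\nu)})$ for $\nu>2$, $\Theta((\log T)^{2+d/(2\nu)})$ for $\nu<2$, and $(\log T)^{\max\{2,1+d/4\}+o(1)}$ for $\nu=2$. The upper bounds do not require unbiased quantum estimates. The lower bounds allow quantum memory that is entangled across rounds and arms.

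## 1 Introduction

BO maximizes an expensive black-box function $f$ by placing a GP prior on it and choosing queries sequentially [17]. The performance measure that belongs to this model is the *Bayesian regret*, the cumulative regret averaged over the prior. With classical noisy observations it is $\Omega(\sqrt T)$ even for the very smooth *squared exponential* (SE) prior [15, 20].

Dai et al. [3] introduced quantum BO, in which each noisy observation is replaced by a call to a quantum reward oracle. For their Q-GP-UCB algorithm they give regret bounds of order $(\log T)^{3(d+1)/2}$ for the SE kernel and $T^{3d/(2\nu+d)}$ for the Matérn kernel, up to lower-order factors. The second bound is sublinear only if $\nu>d$. They ask whether the dependence on $d$ can be reduced, whether rough functions can be handled, and what the lower bounds are.

Their synthetic experiment draws $f$ from a GP prior, whereas their theory assumes that $f$ lies in the *reproducing kernel Hilbert space* (RKHS) of the kernel. On a continuous domain, a draw from either prior almost surely violates this assumption. To our knowledge, the regret of quantum BO under its own prior has not been determined. We determine it, and so answer the three questions in the Bayesian model. With $L=\log T$, the result on $[0,1]^d$ is as follows (Theorems 3 and 5).

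| Prior | Optimal quantum Bayesian regret |
|---|---|
| SE | $\Theta\big(L\,(\log L/\log\log L)^d\big)$ |
| Matérn, $\nu>2$ | $\Theta\big(L^{1+d/(2\nu)}\big)$ |
| Matérn, $\nu=2$ | $L^{\max\{2,\,1+d/4\}+o(1)}$ |
| Matérn, $0<\nu<2$ | $\Theta\big(L^{2+d/(2\nu)}\big)$ |

Thus polylogarithmic regret is possible even for nowhere differentiable sample paths, and for the SE prior the exponent of $\log T$ is $1$ in every dimension. For the usual choices $\nu=1/2,\,3/2,\,5/2$, the exponents are $2+d$, $2+d/3$ and $1+d/5$. The proof has three components.

- We describe the *near-optimal set* of a GP sample path at every scale. For $\nu\ne2$ the estimates lose no logarithmic factor, which is essential because the regret is itself polylogarithmic (Sec. 5.1).
- We give an algorithm, *quantum certify-and-track* (Q-CT). It uses high-confidence estimates only where the prior could hide a competing peak. At finer scales it follows the maximizer with constant-confidence estimates and repairs its own errors (Secs. 4, 5.2 and 5.3).
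- We prove a *forced exploration* theorem: a low-regret quantum learner must probe every plausible perturbation of $f$ that would raise the maximum. All four lower bounds follow from it (Secs. 5.4 and 5.5).

## 2 Related Work

The oracle model is due to Wan et al. [18] and was extended to kernels in [3]. Hikima et al. [6] observed that quantum Monte Carlo does not guarantee the sub-Gaussian errors assumed in [3], and gave an analysis without that assumption. Yi et al. [19] treat Lipschitz rewards. These works concern a fixed function in a given class, so their bounds are not formally comparable with ours. Liu, Li and Lui proved lower bounds for quantum multi-armed and linear bandits [9, 10]. We take from [9] the idea of testing one mean against an *interval* of alternatives. They use a Remez inequality for a single arm. We use potential theory for a perturbation of the whole reward function, with a different weight on each query. Our test functions are bumps, as in [16], and localized polynomials, in the spirit of [7].

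Classical Bayesian regret is studied in [15, 17, 20]. Near-optimal cells were counted for Brownian motion by Grill et al. [5], and for smooth priors by Zheng [20]. Ota [13] bounds the diameter of the near-optimal set of a general GP, which is close to our Theorem 1(a). Molchan [12] found the corresponding small-value exponent for fractional Brownian fields. Our algorithm uses barycentric spanners [1] and local polynomial models [11]. Correcting errors along the way, instead of making every step reliable, goes back to noisy binary search [4].

## 3 Problem Setting and Background

### 3.1 Gaussian Process Priors

Let $f$ be a continuous, centered, stationary GP on $\mathbb R^d$ with kernel $k$, unit variance and RKHS $H$. The kernel is either SE, $k(x,y)=e^{-|x-y|^2/(2l^2)}$, or Matérn, with spectral density of order $(1+|\omega|)^{-2\nu-d}$. We maximize over $\mathcal X=[0,1]^d$. Let $f^*$ be the maximum, $x^*$ a maximizer, and $\Delta=f^*-f$ the gap function. The maximizer is almost surely unique by Theorem 1(a). Maxima and sup norms are over $\mathcal X$ unless stated otherwise.

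We use three standard facts [2]. The first is Gaussian concentration of suprema. The second is that the support of a centered Gaussian measure is the closure of its RKHS. The third is the Cameron–Martin formula: if $Z$ is centered and jointly Gaussian with $f$, and $b(x)=\mathbb E[Zf(x)]$, then for $F\ge0$,
$$\mathbb E F(f+b)=\mathbb E\big[F(f)\,e^{Z-\mathbb EZ^2/2}\big].\tag{1}$$
Every $b\in H$ arises from such a variable $Z_b$, with $\mathbb EZ_b^2=\|b\|_H^2$.

Fix a smooth $\psi:\mathbb R^d\to[0,1]$ that equals $1$ on $[-\frac12,\frac12]^d$ and is supported in $(-1,1)^d$. The Matérn RKHS is the Sobolev space of order $\nu+d/2$, so
$$\|\psi((\cdot-x)/h)\|_H\le Ch^{-\nu}\qquad(h\le1).\tag{2}$$

Dyadic cubes are closed subsets of $\mathcal X$, and $c_Q$ is the center of $Q$. A requested side length is rounded down to an element of $\{1,\frac12,\frac14,\dots\}$. Let $N(h,\epsilon)$ be the number of dyadic cubes of side $h$ that meet $\{\Delta\le\epsilon\}$. Subdivision gives
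$$N(h',\epsilon)\le(1+2h/h')^dN(h,\epsilon).\tag{3}$$
We write $\Box_vf(x)=f(x+v)+f(x-v)-2f(x)$ and
$$L=\log T,\quad \epsilon_j=2^{-j},\quad J=\lceil\log_2T\rceil,\quad \Lambda=L^{d/(2\nu)},\quad m=\Big\lceil\frac{4\log L}{\log\log L}\Big\rceil .$$
The horizon $T$ is known and sufficiently large. Constants $c,C$ may change between occurrences. They may depend on $d$, the kernel and the noise model, but not on $T$ or $f$.

### 3.2 Quantum Reward Oracles

As in [3, 18], each arm $x$ has a unitary oracle
$$\mathcal O_x:|0\rangle\mapsto\sum_\omega\sqrt{P_x(\omega)}\,|\omega\rangle|y_x(\omega)\rangle ,$$
where the reward $y_x$ has mean $f(x)$ and variance at most a constant $\sigma^2$. In round $t$, the learner applies a quantum operation with countably many classical outcomes to its memory. It chooses $x_t$ from the outcomes so far, and applies $\mathcal O_{x_t}$ or its inverse, possibly controlled. The Bayesian regret is
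$$\mathrm{BR}_T=\mathbb E\sum_{t=1}^T\Delta(x_t).$$
Any additional random seed can be fixed without increasing $\mathrm{BR}_T$.

Kothari and O'Donnell [8, Theorem 1.1] estimate the mean to within $\sigma/n$, with probability at least $2/3$, using $O(n)$ queries. Taking medians gives our only quantum subroutine.

**Lemma 1 (Quantum mean estimation [8]).** *For $\epsilon>0$ and $\delta\le1/2$, a procedure $\mathrm{QME}(x,\epsilon,\delta)$ estimates $f(x)$ to within $\epsilon$ with probability at least $1-\delta$, using at most $C(1+1/\epsilon)\log(1/\delta)$ queries.*

Our upper bounds hold for all such oracles. A lower bound must exclude oracles that simply print $f(x)$. We call the oracles *regular* if $\mathcal O_x=U(f(x))$ for a fixed measurable family $U$ that is real-analytic in operator norm near at least one value $\mu_0$. An example is the reward $\lfloor\mu\rfloor+\mathrm{Bernoulli}(\mu-\lfloor\mu\rfloor)$ prepared by a rotation, which for $\mu\in(0,1)$ is the standard Bernoulli oracle. The table in Sec. 1 holds for every regular family.

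## 4 Quantum Certify-and-Track

We first describe a class that contains $f$ with high probability, then a weighted estimation routine, and then the algorithm. Lemmas 2 and 3 are proved in App. A.

### 4.1 The Model Class

For a Matérn prior, let $\mathcal F$ consist of the continuous functions $g$ on $\mathcal X$ with the following properties.

- **(F1)** On each dyadic cube of side $2^{-j}$, $g$ is within $C\sqrt{L+j}\,2^{-j\nu}$ of a polynomial of degree at most $\lceil\nu\rceil$.
- **(F2)** If $\nu>2$, then $g\in C^2$, and its second-order Taylor remainder at any $x_0$ is at most $C\sqrt L\,|x-x_0|^{2+\beta}$, where $\beta=\min\{\nu-2,1\}/2$.

For the SE prior, put $x(\theta)=\big((1+\cos\theta_i)/2\big)_{i\le d}$ and $g^\circ(\theta)=g(x(\theta))$. For $n\in\mathbb Z^d$ write $|n|=\max\{1,|n|_\infty\}$. Let $\mathcal F$ consist of the continuous $g$ with the following property.

- **(F3)** The Fourier coefficients of $g^\circ$ satisfy $|\widehat{g^\circ}(n)|\le C\sqrt L\,(C/|n|)^{|n|/2}$.

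**Lemma 2.** *For suitable constants, $\mathbb P(f\notin\mathcal F)\le T^{-2}$.*

### 4.2 Weighted Interpolation

Estimating $f(x)$ to accuracy $w(x)$ costs regret of order $\Delta(x)/w(x)$. Accuracy proportional to the gap therefore has constant cost at every scale. The next routine extends such accuracy from a few points to a whole set.

Let $S\subseteq\mathcal X$, and let $w$ be a function on $S$ bounded away from $0$ and $\infty$. A *patch* is a set $A\subseteq S$ together with a space $V$ of bounded functions on $A$, of finite dimension $D\ge1$. It is *accurate* if for every $g\in\mathcal F$ some $p\in V$ satisfies $|g-p|\le w/(100D)$ on $A$.

**Procedure $\mathrm{Fit}(S,w,\delta)$.**

1. Among the finite covers of $S$ by accurate patches, choose one that minimizes $\Gamma=\sum D^2$.
2. On each patch, take a basis $(p_a)$ of $V$. Choose $x_1,\dots,x_D\in A$ for which $|\det(p_a(x_i)/w(x_i))|$ is at least half its supremum.
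3. Call $\mathrm{QME}(x_i,\,w(x_i)/(100D),\,\delta/\Gamma)$ at each of these points.
4. Interpolate the estimates in $V$ and return the resulting function $\hat f$. Where patches overlap, use any one of them.

**Lemma 3.** *Suppose $f\in\mathcal F$. With probability at least $1-\delta$, all calls to QME succeed, and then $|\hat f-f|\le w/20$ on $S$. The regret of the procedure is always at most*
$$C\,\Gamma\log(\Gamma/\delta)\,\sup_S\,\Delta\,(1+1/w).\tag{4}$$

### 4.3 The Q-CT Algorithm

Put $q=d+2$ and $\delta_0=16^{-q}/4$. For $\nu\le2$, let $J_0=J$. For $\nu>2$, let $\kappa=\frac14-\frac1{2\nu}$ and $J_0=\lceil\kappa^{-1}\log_2(L\Lambda)\rceil$. Let $A_0$ be a large constant depending on $d$.

**Algorithm 1 (Q-CT).**

1. *Certification for a Matérn prior.* Start with $S=\mathcal X$. For $j=0,\dots,J_0-1$, compute $\hat f=\mathrm{Fit}(S,\epsilon_j,T^{-3})$, and keep the points of $S$ where $\hat f\ge\sup_S\hat f-\epsilon_j/10$. If $\nu\le2$, then play any point of $S$ in all remaining rounds.
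2. *Certification for the SE prior.* Start with the $(4m)^d$ arms $x(\vartheta)$, where $\vartheta\in(\frac{\pi}{2m}\mathbb Z/2\pi\mathbb Z)^d$.
   - For $j=0,\dots,\lceil\log_2m\rceil$, call $\mathrm{QME}(\cdot,\epsilon_j,T^{-3})$ on each surviving arm. Drop the arms whose estimate is more than $(A_0+2)\epsilon_j$ below the largest estimate of that stage.
   - Let $y_\vartheta$ and $e_\vartheta$ be the last estimate and accuracy of arm $x(\vartheta)$. Replace $\mathcal F$ by $\{g\in\mathcal F:|g^\circ(\vartheta)-y_\vartheta|\le e_\vartheta\text{ for all }\vartheta\}$.
   - Let $S$ be the set of all maximizers of members of $\mathcal F$.
3. *Tracking, for SE and for $\nu>2$.* Start with $w_0\equiv1$. For $j=0,\dots,J-1$, compute $\hat f=\mathrm{Fit}(S,w_j,\delta_0)$ and set
$$v=\epsilon_{j+1}+\Big[\sup_S\big(\hat f-\tfrac{w_j}{20}\big)-\hat f-\tfrac{w_j}{20}\Big]_+,\qquad w_{j+1}=\operatorname{median}\{w_j/8,\ v,\ 8w_j\}.$$
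   In all remaining rounds, play a point $\hat x\in S$ with $w_J(\hat x)\le2\inf_Sw_J$.

The algorithm stops when $T$ queries have been spent, and plays an arbitrary arm if $S$ is empty. Tracking discards no point, so its mistakes are reversible. By induction, $w_j\ge\epsilon_j$.

## 5 Theoretical Analysis

### 5.1 The Near-Optimal Set

Let $\lambda$ be the largest number in $[0,1]$ such that $\Delta(x)\ge\lambda|x-x^*|^2$ on $\mathcal X$.

**Theorem 1.**

*(a) For all our priors, $\mathbb P(\lambda<t)\le Ct$ for every $t>0$.*

*(b) For every Matérn prior, $\sup_{\epsilon>0}\mathbb E\,N(\epsilon^{1/\nu},\epsilon)^2<\infty$.*

*(c) If $\nu<2$, then $\mathbb E|\Box_vf(x^*)|\le C|v|^\nu$ for $|v|\le1$.*

*(d) If $\nu=2$, $\alpha>0$ and $h=2^{-j}$ with $j\ge1$, then*
$$\mathbb E\,N(h,h^2\sqrt j)\le C_\alpha j^\alpha,\qquad \mathbb E\sup_{|v|_\infty\le h}|\Box_vf(x^*)|\le C_\alpha h^2j^{1/2+\alpha}.$$

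The proof is in App. B. For (b), we shift $f$ up and down by a bump on one cube. One shift forces the maximizer to lie near that cube, and the other only triples the tolerance. Cauchy–Schwarz then bounds the *square* of the expected count by the expected count at a coarser scale. Part (c) follows from (b). It says that the path is no rougher at its maximizer than at a fixed point.

### 5.2 Self-Correction of the Weights

We measure the quality of the weight $w_j$ by its distortion
$$z_j=\sup_S\max\Big\{\frac{w_j}{\Delta+\epsilon_j},\ \frac{\Delta+\epsilon_j}{w_j}\Big\}.$$

**Theorem 2.** *Condition on $f$, the oracles and the certification phase. If $f\in\mathcal F$ and $x^*\in S$, then $\mathbb Ez_j^q\le C(1+\sup_S\Delta)^q$ for all $j\le J$.*

The proof is in App. C. A successful stage halves a large distortion, and a failed stage multiplies it by at most $16$. Constant confidence is therefore enough, which saves a factor of $L$.

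### 5.3 Regret Upper Bound

**Theorem 3.** *For any oracles with variance at most $\sigma^2$, Q-CT satisfies*
$$\mathrm{BR}_T\le\begin{cases}CL(\log L/\log\log L)^d&\text{SE},\\ CL^{1+d/(2\nu)}&\nu>2,\\ L^{\max\{2,1+d/4\}+o(1)}&\nu=2,\\ CL^{2+d/(2\nu)}&\nu<2.\end{cases}$$

The proof is in App. D, and the idea is as follows. A bump of height $\epsilon$ and width $(\epsilon/\sqrt L)^{1/\nu}$ has polynomially small prior probability, and excluding it costs regret of order $L$. For $\nu<2$, the $\epsilon$-optimal set has room for about $\Lambda$ such bumps at each of about $L$ scales. For $\nu>2$, that set has diameter about $\sqrt\epsilon$ and soon has room for none. This causes the transition at $\nu=2$.

### 5.4 Forced Exploration

**Theorem 4.** *For regular oracles there are $\eta,c_0>0$ with the following property. Suppose a learner has $\mathrm{BR}_T\le T^{1/4}$. Let $b\in H$ satisfy $\|b\|_H^2\le c_0L$ and $\|b\|_\infty\le c_0$. Then*
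$$\mathbb P\Big(\|f-\mu_0\|_\infty\le\eta,\quad \max(f+b)\ge f^*+T^{-1/4},\quad \sum_{t=1}^T|b(x_t)|\le c_0L\Big)\le T^{-c_0}.$$

The proof is in App. E. On transcripts that barely probe $b$, the amplitudes of the learner under $f+ab$ are holomorphic functions of $a$ of moderate size. Such a function cannot be sizable at $a=0$ and tiny throughout $[1,2]$. The learner would therefore miss the higher peak too often. The bound $T^{-c_0}$ lets us treat polynomially many perturbations at once.

### 5.5 Regret Lower Bound

**Theorem 5.** *For regular oracles, every quantum learner satisfies*
$$\mathrm{BR}_T\ge\begin{cases}cL(\log L/\log\log L)^d&\text{SE},\\ cL^{1+d/(2\nu)}&\nu>2,\\ L^{\max\{2,1+d/4\}-o(1)}&\nu=2,\\ cL^{2+d/(2\nu)}&\nu<2.\end{cases}$$

The proof is in App. F. It packs perturbations under a multiple of the random gap function and applies Theorem 4 to each of them. Theorems 3 and 5 together give the table in Sec. 1.

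## 6 Conclusion

We have determined the Bayesian regret of quantum BO up to constant factors for the SE prior and for every Matérn prior with $\nu\ne2$. At $\nu=2$ we obtain the exponent of $\log T$, but not the lower-order factors. Our constants depend on the dimension. Q-CT knows the prior and the horizon, and we count its queries but not its classical computation. It remains open whether an efficient method based on the weighted GP posterior of [3] attains these rates.

## A Proofs of Lemmas 2 and 3

**Lemma 2 for Matérn priors.** Write $f=\sum_{i\ge0}f_i$, where the $f_i$ are independent smooth stationary fields. The field $f_0$ carries the frequencies $|\omega|\le1$, and $f_i$ carries $2^{i-1}<|\omega|\le2^i$. For a multi-index $\gamma$, the standard deviation of $\partial^\gamma f_i(x)$ is at most $C_\gamma2^{i(|\gamma|-\nu)}$.

On any cube $B$ of side $h$, the Sobolev inequality gives
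$$\sup_B|g|\le C\sum_{|\gamma|\le d}h^{|\gamma|-d}\int_B|\partial^\gamma g|.\tag{5}$$
Apply this on cubes of side $2^{-i}$, and then use Gaussian concentration and a union bound. For a cube $B$ of side $R2^{-i}$ with $R\ge1$, this yields
$$\mathbb E\sup_B|\partial^\gamma f_i|\le C_\gamma2^{i(|\gamma|-\nu)}\sqrt{\log2R}.\tag{6}$$
For $u\ge1$, it also shows that the following event has probability at least $1-e^{-u}$:
$$\mathcal R_u=\big\{|\partial^\gamma f_i|\le C\sqrt{u+i}\,2^{i(|\gamma|-\nu)}\text{ on }[-1,2]^d,\text{ for all }i\text{ and }|\gamma|\le\lceil\nu\rceil+1\big\}.$$

Assume $\mathcal R_u$. On a cube of side $2^{-j}$, approximate $f$ by the Taylor polynomial of degree $r=\lceil\nu\rceil$ of $\sum_{i\le j}f_i$. The error is at most
$$C\sum_i\sqrt{u+i}\,2^{-i\nu}\min\{1,2^{(i-j)(r+1)}\}\le C\sqrt{u+j}\,2^{-j\nu}.$$
If $\nu>2$, the second-order remainder of $f_i$ at distance $\rho$ is at most $C\sqrt{u+i}\,2^{-i\nu}\min\{(2^i\rho)^2,(2^i\rho)^3\}$. The minimum is at most $(2^i\rho)^{2+\beta}$, and the sum over $i$ converges because $2+\beta<\nu$. Taking $u=2L$ proves (F1) and (F2).

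For $\nu<2$, the displayed sum with $2$ in place of $r+1$ also shows that on $\mathcal R_u$,
$$|\Box_vf(x)|\le C\sqrt{u+j}\,2^{-j\nu}\qquad(x\in\mathcal X,\ |v|_\infty\le2^{-j}).\tag{7}$$

**Lemma 2 for the SE prior.** Expanding $e^{x\cdot y/l^2}$ shows that the functions
$$e^{-|x|^2/(2l^2)}\,x^\gamma\big/\big(l^{|\gamma|}\sqrt{\gamma!}\big)\tag{8}$$
form an orthonormal basis of $H$. The coefficients of $f$ in this basis are independent standard normal variables. With probability at least $1-T^{-2}$, they are all bounded by $C\sqrt{L+|\gamma|}$.

On that event $f$ is entire, and $|f|\le C\sqrt Le^{CR^2}$ on the polydisc of radius $R\ge1$. Shifting the Fourier integral by $s\ge0$ in the imaginary direction gives $|\widehat{f^\circ}(n)|\le C\sqrt L\exp(Ce^{2s}-s|n|_\infty)$. Choosing $e^{2s}=|n|$ proves (F3). ∎

**Lemma 3.** Accurate covers exist: use small cubes under (F1), and polynomials of high degree under (F3). By Cramer's rule, the Lagrange basis $(\ell_i)$ of $V$ at the chosen points satisfies $|\ell_i(x)|\le2w(x)/w(x_i)$.

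There are at most $\Gamma$ calls to QME, so all succeed with probability at least $1-\delta$. Let $p\in V$ approximate $f$ as in the definition of accuracy. Each estimate then differs from $p(x_i)$ by at most $2w(x_i)/(100D)$. Hence
$$|\hat f-f|\le|p-f|+|\hat f-p|\le\frac{w}{100D}+D\cdot\frac{4w}{100D}\le\frac w{20}.$$
Summing the query counts of Lemma 1 gives (4). ∎

## B Proof of Theorem 1

**(a)** The spectral density is bounded below near the origin, so $1-k(x,y)\ge c|x-y|^2$ on $\mathcal X$. Fix $t>0$ and a finite grid. For a grid point $x$, let $B_x$ be the event that $f(x)-f(y)\ge ct|x-y|^2$ for every grid point $y$.

These events are disjoint, and $B_x$ occurs whenever $x$ maximizes $f-tk(\cdot,x)$ on the grid. By (1) with $Z=-tf(x)$,
$$\mathbb P\Big(\bigcup_xB_x\Big)\ge\sum_x\mathbb E\big[e^{-tf(x)-t^2/2}\,\mathbf 1\{x\text{ maximizes }f\text{ on the grid}\}\big]\ge\mathbb Ee^{-tf^*-t^2/2}.$$
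The last expression is at least $1-t\,\mathbb Ef^*-t^2/2$. With at least this probability, the union occurs for infinitely many dyadic grids. A limit point of the corresponding points $x$ then shows that $\lambda\ge\min\{1,ct\}$.

**(b)** Put $M_p(\epsilon)=\mathbb EN(\epsilon^{1/\nu},\epsilon)^p$. Then $M_0=1$, and $M_p(\epsilon)=1$ for $\epsilon\ge1$. Let $p\in\{1,2\}$ and $\epsilon<1$, and let $h$ be the rounded value of $\epsilon^{1/\nu}$. For a cube $Q$ of side $h$, define
$$b_Q=2\epsilon\,\psi((\cdot-c_Q)/h),\qquad F_Q(f)=\mathbf 1\{Q\text{ meets }\{\Delta\le\epsilon\}\}\,N(h,\epsilon)^{p-1}.$$
By (2), $\|b_Q\|_H\le C$. Cauchy–Schwarz and (1) give
$$(\mathbb EF_Q)^2\le\mathbb E[F_Qe^{Z_{b_Q}}]\,\mathbb E[F_Qe^{-Z_{b_Q}}]\le C\,\mathbb EF_Q(f+b_Q)\,\mathbb EF_Q(f-b_Q).$$

Write $N'=N(h,3\epsilon)$, computed for $f$. Either shift changes each gap by at most $2\epsilon$. Therefore $\sum_QF_Q(f+b_Q)\le N'^{\,p}$ and $F_Q(f-b_Q)\le N'^{\,p-1}$.

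If $F_Q(f-b_Q)\ne0$, then some $x\in Q$ satisfies $f(x)-2\epsilon\ge f^*-b_Q(x^*)-\epsilon$. This forces $b_Q(x^*)>0$, which holds for at most $2^d$ cubes. Thus $\sum_QF_Q(f-b_Q)\le2^dN'^{\,p-1}$.

Take square roots, sum over $Q$, and use Cauchy–Schwarz and (3). This gives
$$M_p(\epsilon)^2\le C\,M_p(3\epsilon)\,M_{p-1}(3\epsilon).$$
Induction on $\lceil\log_3(1/\epsilon)\rceil$ yields $M_p\le\max\{1,C\sup M_{p-1}\}$, first for $p=1$ and then for $p=2$.

**(c)** Fix $i$, $\gamma$ and $y\in\mathbb R^d$, and put $h=2^{-i}$. For each cube $Q$ of side $h$, let $Z_Q$ be $\partial^\gamma f_i(c_Q+y)$ normalized to unit variance. Then $|\mathbb EZ_Qf(x)|=|\mathbb EZ_Qf_i(x)|\le Ch^\nu$ for all $x$. By (1),
$$\mathbb E\big[e^{\pm Z_Q}\mathbf 1\{x^*\in Q\}\big]\le e^{1/2}\,\mathbb P\big(Q\text{ meets }\{\Delta\le2Ch^\nu\}\big).$$
By (b) and (3), the sum over $Q$ is bounded. If $Q^*$ is a cube containing $x^*$, it follows that $\mathbb E|\partial^\gamma f_i(c_{Q^*}+y)|\le C_\gamma h^{\nu-|\gamma|}$, uniformly in $y$. Now (5) and Fubini's theorem give
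$$\mathbb E\sup_{|u|_\infty\le h}|\partial^\gamma f_i(x^*+y+u)|\le C_\gamma h^{\nu-|\gamma|}.$$
When $h\ge|v|$, use $|\gamma|=2$ and $y=0$. Otherwise use $\gamma=0$ and $y\in\{0,\pm v\}$. Since $\nu<2$,
$$\mathbb E|\Box_vf(x^*)|\le C\sum_i2^{-i\nu}\min\{1,4^i|v|^2\}\le C|v|^\nu.$$

**(d)** We may assume that $j$ is large. For each cube $Q$ of side $h$, let $X_Q$ be the supremum of the absolute value of a centered process that is jointly Gaussian with $f$. Suppose $\mathbb EX_Q\le C$. For a fixed $C_0\ge\sqrt d$, put $I_Q=\mathbf 1\{|x^*-c_Q|\le C_0h\}$. We claim that
$$\sum_Q\mathbb E[e^{X_Q}I_Q]\le C_\alpha j^\alpha.\tag{9}$$
Since $\sum_QI_Q\le C$, Hölder's inequality reduces this to showing $\sum_Q\mathbb E[e^{tX_Q}I_Q]\le C_tj^{3d/2}$ for every fixed $t\ge1$.

Concentration gives $\mathbb Ee^{2tX_Q}\le C_t$. So the complement of $\mathcal R_{2dj}$ contributes at most $C_t2^{dj}e^{-dj}$. On $\mathcal R_{2dj}$, the gradient of $f$ changes by at most $Cj^{3/2}h$ over distance $C_0h$.

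Consider the event that $x^*$ lies in the relative interior of a given face of $\mathcal X$, of dimension $d'$. Only $Ch^{-d'}$ cubes can have $I_Q=1$. For such a cube, the vector $W_Q$ of the $d'$ tangential derivatives at $c_Q$ must satisfy $|W_Q|\le Cj^{3/2}h$. This vector has a fixed nondegenerate Gaussian law, so that inequality has probability at most $C(j^{3/2}h)^{d'}$.

Conditionally on any such value of $W_Q$, the mean of $e^{tX_Q}$ is at most $C_t$. Indeed, the regression on $W_Q$ is bounded, and by Jensen's inequality the supremum of the independent residual has no larger exponential moment than $X_Q$. Summing over cubes and faces proves (9).

For the second assertion of (d), take
$$X_Q=\sup_{y\in Q,\ |v|_\infty\le h}|\Box_vf(y)|\big/(h^2\sqrt j).$$
The Hessian of $\sum_{i\le j}f_i$ at $c_Q$ has expected norm $O(\sqrt j)$, by independence. By (6), its expected oscillation within distance $Ch$ of $c_Q$ is $O(1)$. Also by (6), $\sum_{i>j}f_i$ has expected supremum $O(h^2)$ there. Hence $\mathbb EX_Q\le C$, and (9) gives the assertion.

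For the first assertion, let $k_i(v)=\mathbb Ef_i(v)f_i(0)$ and $b=j^{-1/2}\sum_{i\le j}4^ik_i$. Then $\|b\|_H^2=j^{-1}\sum_{i\le j}16^ik_i(0)\le C$. The spectral formula gives
$$0\le k_i(0)-k_i(v)\le C4^{-i}|v|^2 .$$
It gives a lower bound of the same order when $2^i|v|\le1$, and also when $i=0$ and $|v|\le\sqrt d$. Consequently $b(0)-b(v)$ is at most $C\sqrt j|v|^2$. It is at least $c\sqrt j|v|^2$ for $|v|\le\sqrt h$, and at least $ch/\sqrt j$ for $\sqrt h\le|v|\le\sqrt d$.

Choose $C_0$ large. If $Q$ meets $\{\Delta\le h^2\sqrt j\}$, these bounds force the maximizer of $f+b(\cdot-c_Q)$ to lie within $C_0h$ of $c_Q$. By (1), this has probability at most $\mathbb E[e^{X_Q}I_Q]$ with $X_Q=|Z_{b(\cdot-c_Q)}|$. Now apply (9). ∎

## C Proof of Theorem 2

Clipping ensures that $z_{j+1}\le16z_j$ always. Suppose that stage $j$ succeeds. Since $x^*\in S$ and $w_j(x^*)\le z_j\epsilon_j$, Lemma 3 gives
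$$v\le\Delta+\epsilon_{j+1}\le v+w_j/10+z_j\epsilon_j/10 .$$
Because $w_{j+1}\le\max\{v,w_j/8\}$, we have $w_{j+1}/(\Delta+\epsilon_{j+1})\le\max\{1,z_j/4\}$.

At points where $v\ge8w_j$, the reciprocal ratio is at most $z_j/8$. At all other points, $w_{j+1}\ge\max\{v,w_j/8,\epsilon_j/2\}$, so the reciprocal ratio is at most $1+0.8+z_j/5$. Thus success implies
$$z_{j+1}\le2+z_j/4\le\max\{8,z_j/2\}.$$

Given the past, failure has probability at most $\delta_0$. Therefore
$$\mathbb Ez_{j+1}^q\le8^q+(2^{-q}+16^q\delta_0)\,\mathbb Ez_j^q\le8^q+\tfrac12\,\mathbb Ez_j^q .$$
The claim follows since $z_0=1+\sup_S\Delta$. ∎

## D Proof of Theorem 3

We work on the event that $f$ belongs to the initial class and every certification estimate succeeds. Its complement has probability at most $2T^{-2}$, and contributes $O(1)$ to $\mathrm{BR}_T$ by Cauchy–Schwarz.

We bound the regret of all stages as if they were completed, since stopping at $T$ can only reduce it. The final repeated arm contributes at most $1$ when $\nu\le2$. After tracking,
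$$\Delta(\hat x)\le z_Jw_J(\hat x)\le2z_J^2\epsilon_J,$$
so by Theorem 2 that arm contributes $O(1)$ in expectation.

### D.1 Certification for Matérn priors

For $T^{-2}\le a\le1$, put $h(a)=c(a/\sqrt L)^{1/\nu}$ with $c$ small. By (F1), any subset of a dyadic cube of side $h(a)$ on which $w\ge a$ is an accurate patch, with the polynomials of degree at most $\lceil\nu\rceil$.

By Lemma 3, stage $j$ retains $x^*$ and leaves $S\subseteq\{\Delta\le\epsilon_j/5\}$. By (4), stage $0$ costs $O(L\Lambda)$ in expectation, and stage $j\ge1$ costs at most
$$CL\,N(h(\epsilon_j),\epsilon_j).\tag{10}$$

**The case $\nu<2$.** By (3) and Theorem 1(b), the mean of (10) is $O(L\Lambda)$. Summing over $J$ stages gives $O(L^2\Lambda)$.

**The case $\nu=2$.** The same bound handles stage $1$. For $j\ge2$, take the largest $i$ with $4^{-i}\sqrt i\ge\epsilon_j$. Then $i\asymp j$ and $2^{-i}/h(\epsilon_j)\le C(L/j)^{1/4}$. By (3) and Theorem 1(d), the mean of (10) is at most $C_\alpha L^{1+\alpha}(L/j)^{d/4}$. The sum over $j\le J$ is at most $L^{\max\{2,1+d/4\}+2\alpha}$ for large $T$, and $\alpha>0$ is arbitrary.

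**The case $\nu>2$.** Define
$$Y_j=\epsilon_j^\kappa+N(\epsilon_j^{1/\nu},\epsilon_j)\,\mathbf 1\{\lambda<\epsilon_j^{2\kappa}\}.$$
By Theorem 1(a), (b) and Cauchy–Schwarz, $\mathbb EY_j\le C\epsilon_j^\kappa$. If $\lambda\ge\epsilon_j^{2\kappa}$, then $\{\Delta\le\epsilon_j\}$ lies in a ball of radius $\epsilon_j^{1/2-\kappa}=\epsilon_j^{1/\nu+\kappa}$. Otherwise we use (3). In both cases, for all $R\ge1$,
$$N(\epsilon_j^{1/\nu}/R,\epsilon_j)\le C(1+R^dY_j).\tag{11}$$
Hence certification costs $O(L(J_0+\Lambda))=O(L\Lambda)$ in expectation.

### D.2 Tracking for $\nu>2$

Now $S\subseteq\{\Delta\le\epsilon_{J_0}\}$. Consider a stage with weight $w$ and distortion $z$, so that $w\ge\max\{\Delta/z,\epsilon_J\}$. A uniform cover shows that $\Gamma\le T^C$. Since Fit minimizes $\Gamma$, we may also bound it using an accurate cover that depends on $f$.

Put $\rho=(c\lambda/(z\sqrt L))^{1/\beta}$. Since $w(x)\ge\lambda|x-x^*|^2/z$, property (F2) makes $S\cap\{|x-x^*|\le\rho\}$ a single accurate patch, with the quadratic polynomials.

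Split the rest of $S$ into the shells $\{\epsilon_{i+1}<\Delta\le\epsilon_i\}$ for $J_0\le i<J$, and a last shell $\{\Delta\le\epsilon_J\}$. Only shells with $\epsilon_i\ge\lambda\rho^2$ can be nonempty, and there are $O(\log(zL/\lambda))$ of those. Cover shell $i$ by cubes of side $h(\max\{\epsilon_i/(2z),\epsilon_J\})$. By (11), $\Gamma\le\Gamma_1+\Gamma_2$, where
$$\Gamma_1=C\log(zL/\lambda),\qquad\Gamma_2=Cz^{d/\nu}\Lambda\sum_{i\ge J_0}Y_i .$$

Distinguishing which term is larger gives $\Gamma\log2\Gamma\le C(\Gamma_1^2+L\Gamma_2)$. By (4), the stage costs at most $Cz(\Gamma_1^2+L\Gamma_2)$. Apply Theorem 2 conditionally on $f$, and then Theorem 1(a). The expected cost is at most
$$C\big(\log^2L+L\Lambda\,\epsilon_{J_0}^\kappa\big)=O(\log^2L).$$
All $J$ stages together cost $O(L\log^2L)=O(L\Lambda)$.

### D.3 The SE prior

Let $K=1+\|f\|_{C^1(\mathcal X)}$, which has all moments. For $g\in\mathcal F$, let $g^\circ_m$ be the part of $g^\circ$ with frequencies $|n|\le m$. By (F3) and the choice of $m$,
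$$\sum_{|n|>m}|\widehat{g^\circ}(n)|\,e^{d|n|}\le L^{-3/2+o(1)}\le1/L.\tag{12}$$

**Cost of certification.** The best grid arm has gap at most $CK/m$ and is never dropped. So an arm estimated in stage $j$ has gap at most $CK\epsilon_j$. If $j$ is its last stage, it receives at most $CL/\epsilon_j$ queries in total. Certification therefore costs at most $CKLm^d$.

**The certified class.** An arm dropped in stage $j$ has gap at least $A_0\epsilon_j$. Hence every grid point satisfies
$$e_\vartheta\le\Delta(x(\vartheta))/A_0+1/m .$$
Put $\Psi(\theta)=(4m)^{-d}\sum_n\psi(n/(2m))e^{\mathrm in\cdot\theta}$. A trigonometric polynomial $P$ of degree at most $m$ in each variable satisfies $P(\theta)=\sum_\vartheta\Psi(\theta-\vartheta)P(\vartheta)$, because the frequencies involved differ by less than $4m$ in each coordinate. Poisson summation gives $|\Psi(\theta)|\le C(1+m|\theta|)^{-d-2}$, with distance measured on the torus.

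Let $g$ belong to the new class $\mathcal F$, which contains $f$. Apply this identity to $P=g_m^\circ-f_m^\circ$. We have $|P(\vartheta)|\le2e_\vartheta+2/L$ and $\Delta(x(\vartheta))\le\Delta(x(\theta))+CK|\theta-\vartheta|$. For $A_0$ large enough, we obtain
$$|g-f|\le\Delta/2+CK/m\quad\text{on }\mathcal X .$$
It follows that $\|g\|_\infty\le CK$, and that every maximizer of $g$ has gap at most $CK/m$. So $S$ contains $x^*$ and lies within distance $C\sqrt{K/(m\lambda)}$ of it.

The bound $\|g\|_\infty\le CK$ and (12) have two further consequences. By Markov's polynomial inequality, the third derivatives of $g$ are at most $CKm^6$. By Bernstein's growth estimate for trigonometric polynomials, $|g^\circ|\le CK$ on $\{|\operatorname{Im}\theta|_\infty\le4/m\}$.

**Cost of tracking.** Consider a stage with distortion $z$. The part of $S$ within $\rho=c\lambda/(zKm^6)$ of $x^*$ is an accurate patch, with the quadratic polynomials. On the rest of $S$, we have $w\ge\lambda\rho^2/z$.

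Divide $[0,\pi]^d$ into $(2m)^d$ equal cubes, and call their images under $x(\cdot)$ *cells*. By Cauchy's estimates, on each cell $g$ is within $CK4^{-n}$ of a polynomial in $\theta$ of degree less than $n$ in each variable. Taking $n=\lceil C\log(zKm/\lambda)\rceil$ gives accurate patches of dimension at most $n^d$.

The inverse of $x(\cdot)$ on $[0,\pi]^d$ is $\frac12$-Hölder. So the number of cells that meet $S$ is at most
$$Cm^d\min\{1,(K/(m\lambda))^{d/4}\}\le Cm^{d-1/4}(K/\lambda)^{1/4}.$$
By (4), the stage costs at most
$$C(z+K)\,m^{d-1/4}(K/\lambda)^{1/4}\log^{2d+1}(zKm/\lambda)\le Cz^2K^2\lambda^{-3/8}m^{d-1/8}.$$
By Theorem 2, the conditional mean of $z^2$ is at most $CK^2$. By Theorem 1(a) and Cauchy–Schwarz, $\mathbb E[K^4\lambda^{-3/8}]<\infty$. Tracking therefore costs $O(Lm^{d-1/8})$, and the total is $O(Lm^d)$. ∎

## E Proof of Theorem 4

Choose $\eta$ so that $U$ extends holomorphically to a neighborhood of the disc $|\mu-\mu_0|\le2\eta$, with derivative bounded by $C_U$ on that disc. The inverse oracle extends as $U(\bar\mu)^\dagger$, with the same bound. Assume $c_0\le\eta/4$.

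Write $P_g$ for the law of the classical transcript when the reward function is $g$. The transcript determines $x_1,\dots,x_T$. Let $E$ be the set of transcripts with $\sum_t|b(x_t)|\le c_0L$.

**Step 1: a quantum change of measure.** We show that there is an absolute constant $C_*\ge1$ such that, whenever $\|g-\mu_0\|_\infty\le\eta$,
$$\int_1^2P_{g+ab}(E)\,da\ge\big(T^{-8C_Uc_0}P_g(E)\big)^{C_*}.\tag{13}$$

Purify the learner's operations. A transcript $\tau$ then has probability $\|\phi_\tau(a)\|^2$ under $g+ab$. Here $\phi_\tau(a)$ is obtained from the initial vector by alternating fixed measurement operators and queries. It is holomorphic for complex $|a|<4$.

For such $a$, a query at $x$ has norm at most $e^{4C_U|b(x)|}$. Dividing each query by this number makes it a contraction. Measurements preserve the sum of the squared norms over their outcomes. Therefore
$$\sum_\tau e^{-8C_U\sum_t|b(x_t)|}\,\|\phi_\tau(a)\|^2\le1,\qquad\text{so}\qquad\sum_{\tau\in E}\|\phi_\tau(a)\|^2\le T^{8C_Uc_0}.$$

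We may assume $P_g(E)>0$. Define
$$G(a)=T^{-4C_Uc_0}\,P_g(E)^{-1/2}\sum_{\tau\in E}\langle\phi_\tau(0)|\phi_\tau(a)\rangle .$$
This function is holomorphic and bounded by $1$ on $|a|<4$. It satisfies $G(0)^2=T^{-8C_Uc_0}P_g(E)$, and $|G(a)|^2\le P_{g+ab}(E)$ for real $a$.

By the Riesz decomposition [14], $-\log|G|$ is the sum of a nonnegative harmonic function and the Green functions of the disc with poles at the zeros of $G$. Each summand $u$ satisfies $\int_1^2u(a)\,da\le C_*u(0)$:

- If $u$ is harmonic on $|a|<3$, this is Harnack's inequality.
- Otherwise $u$ has a pole $\zeta$ with $|\zeta|<3$. Then $u(0)\ge\log(4/3)$, while $u(a)\le\log(8/|a-\zeta|)$ has a uniformly bounded integral.

Hence $\int_1^2\log|G|^2\,da\ge C_*\log G(0)^2$. Jensen's inequality gives (13).

**Step 2: averaging over the prior.** Let $\pi(g)$ be the probability that the learner has regret at least $T^{3/4}/2$ on $g$. By Markov's inequality, $\mathbb E\pi(f)\le2T^{-1/2}$. By (1) and Cauchy–Schwarz, for $a\in[1,2]$,
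$$\mathbb E\pi(f+ab)\le e^{a^2\|b\|_H^2/2}\sqrt{\mathbb E\pi(f)}\le2T^{-1/4+2c_0}.$$

Let $B$ be the event that $\|f-\mu_0\|_\infty\le\eta$ and $\max(f+b)\ge f^*+T^{-1/4}$. On $B$, convexity in $a$ gives $\max(f+ab)\ge f^*+T^{-1/4}$ for all $a\in[1,2]$. Every transcript in $E$ then has regret at least $T^{3/4}-2c_0L\ge T^{3/4}/2$ on $f+ab$. Thus $\mathbf 1_BP_{f+ab}(E)\le\pi(f+ab)$.

Combining this with (13) and Jensen's inequality,
$$\mathbb E[\mathbf 1_BP_f(E)]\le T^{8C_Uc_0}\big(2T^{-1/4+2c_0}\big)^{1/C_*}.$$
For $c_0$ small enough, the right side is at most $T^{-c_0}$. ∎

## F Proof of Theorem 5

We may assume $\mathrm{BR}_T\le T^{1/4}$.

### F.1 Matérn priors

For a small constant $c_1>0$, the following statement holds with probability $1-o(1)$.

> **(★)** Suppose $\|f-\mu_0\|_\infty\le\eta$. Let $Q$ be any dyadic cube of side $h\ge T^{-c_1}$, and let $T^{-1/4}\le\epsilon\le c_1\min\{1,\sqrt Lh^\nu\}$. If $\Delta(c_Q)\le\epsilon$, then the interior of $Q$ is queried at least $c_1L/\epsilon$ times.

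To see this, round $\epsilon$ up to a power of two $\epsilon'$, and apply Theorem 4 to $b=2\epsilon'\psi(2(\cdot-c_Q)/h)$. Its norm is admissible by (2). There are at most $CLT^{dc_1}=o(T^{c_0})$ such functions, so a union bound applies.

Put $\eta'=\min\{\eta,c_1/8\}$. The prior has full support in $C(\mathcal X)$, since $H$ contains all smooth compactly supported functions.

**The bound $\Omega(L\Lambda)$ for every $\nu$.** With a fixed positive probability, $\|f-\mu_0\|_\infty\le\eta'$ and $\Delta\ge\eta'/2$ on $[0,\frac12]^d$. Take $\epsilon=2\eta'$ and the smallest dyadic $h$ with $\sqrt Lh^\nu\ge1$. That region contains $\Omega(\Lambda)$ cubes of side $h$, and by (★) each contributes regret $\Omega(L)$. This settles $\nu>2$, and gives $\Omega(L^{1+d/4})$ for $\nu=2$.

For the remaining cases, let $\mathcal G$ be the event that
$$\|f-\mu_0\|_\infty\le\eta',\qquad x^*\in[\tfrac14,\tfrac34]^d,\qquad\lambda\ge\lambda_0,\qquad\mathcal R_{u_0}\text{ and (★) hold}.$$
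By full support and Theorem 1(a), we can fix a small $\lambda_0$ and a large $u_0$ so that $\mathbb P(\mathcal G)\ge c$ for all large $T$.

**The case $\nu<2$.** Work on $\mathcal G$, and let $c_2>0$ be small. For each $x$ with $T^{-c_2}\le|x-x^*|\le1/8$, let $Q(x)\ni x$ be a dyadic cube with the smallest side $h$ satisfying $c_1\sqrt Lh^\nu\ge4\Delta(x)$. Since $\lambda_0T^{-2c_2}\le\Delta(x)\le2\eta'$, we have
$$T^{-3c_2/\nu}\le h=o(1),\qquad c_1\sqrt Lh^\nu\le16\Delta(x).$$
By (7), second differences at scale $h$ are at most $C\sqrt{c_2L}\,h^\nu$. This is at most $\Delta(x)/2$ when $c_2$ is small.

For $y\in Q(x)$, the points $2x-y$ and $2y-x$ lie in $\mathcal X$, so their gaps are nonnegative. The second differences centered at $x$ and at $y$ then give
$$\Delta(x)/4\le\Delta(y)\le5\Delta(x)/2 .$$
By (★) with $\epsilon=4\Delta(x)$, the queries inside $Q(x)$ contribute regret at least $c_1L/16$.

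Throughout each such cube, $\sqrt Lh^\nu\asymp\Delta$. So any point belongs to $O(1)$ of these cubes. The number of distinct cubes is at least $\int dx/\mathrm{vol}\,Q(x)$. Consequently
$$\mathrm{BR}_T\ge cL\Lambda\int_{T^{-c_2}\le|v|\le1/8}\mathbb E\big[\mathbf 1_{\mathcal G}\,\Delta(x^*+v)^{-d/\nu}\big]\,dv .$$
On $\mathcal G$ we have $\Delta(x^*+v)\le|\Box_vf(x^*)|$. Theorem 1(c) and Jensen's inequality, conditionally on $\mathcal G$, bound the integrand below by $c|v|^{-d}$. The integral is therefore $\Omega(L)$, and $\mathrm{BR}_T=\Omega(L^2\Lambda)$.

**The case $\nu=2$.** It remains to prove the bound $L^{2-o(1)}$. Fix a small $\alpha>0$. Let $\frac12L^{1-6\alpha}\le j\le L^{1-6\alpha}$ and $h=2^{-j}$. Apply Theorem 1(d) with $\alpha/2$, using its second assertion at a dyadic scale between $2j^\alpha h$ and $4j^\alpha h$. By Markov's inequality, with probability $1-o(1)$ for each such $j$,
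$$N(h,h^2\sqrt j)\le j^\alpha,\qquad\sup_{|v|_\infty\le2j^\alpha h}|\Box_vf(x^*)|\le h^2j^{1/2+3\alpha}.$$

Suppose $\mathcal G$ also holds. The neighborhood $\{|x-x^*|_\infty\le2j^\alpha h\}$ contains more than $j^\alpha$ dyadic cubes of side $h$. On one of them, say $Q_j$,
$$h^2\sqrt j<\Delta\le h^2j^{1/2+3\alpha}.$$
Since $j^{1/2+3\alpha}=o(\sqrt L)$ and $j=o(L)$, statement (★) applies with $\epsilon=h^2j^{1/2+3\alpha}$. The queries in $Q_j$ contribute regret at least $c_1L^{1-3\alpha}$.

The bounds on $\Delta$ show that any point belongs to $O(\log L)$ of the cubes $Q_j$. Summing expectations over $j$ gives $\mathrm{BR}_T\ge cL^{2-9\alpha}/\log L$, and $\alpha$ is arbitrary.

### F.2 The SE prior

Put $n=\lfloor\log L/(2d\log\log L)\rfloor$, and let
$$\Phi(\theta)=\Big(\frac{\sin(n\theta/2)}{n\sin(\theta/2)}\Big)^2$$
be the normalized Fejér kernel. Its $n$ translates by multiples of $2\pi/n$ sum to $1$. For $1\le i\le n/4$, define a polynomial $p_i$ of degree less than $n$ by
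$$p_i\big((1+\cos\theta)/2\big)=\Phi(\theta-2\pi i/n)+\Phi(\theta+2\pi i/n).$$
On $[0,1]$, these polynomials are nonnegative and sum to at most $1$. Each attains the value $1$ somewhere in $[\frac12,1]$.

For each of the $\lfloor n/4\rfloor^d$ index vectors $\mathbf i$, set
$$b_{\mathbf i}(x)=c_0\,x_1\,e^{-|x|^2/(2l^2)}\prod_{r=1}^dp_{i_r}(x_r),$$
where $x_r$ denotes the $r$th coordinate of $x$. Then $b_{\mathbf i}\ge0$ and $\sum_{\mathbf i}b_{\mathbf i}(x)\le c_0x_1$ on $\mathcal X$. Also $\max b_{\mathbf i}\ge c'$, where $c'=c_0e^{-d/(2l^2)}/2$.

A polynomial of degree at most $n$ that is bounded by $1$ on $[0,1]$ has coefficients of size at most $C^n$. Using the basis (8), we get
$$\|b_{\mathbf i}\|_H^2\le(Cn)^{dn}=L^{1/2+o(1)}\le c_0L .$$

The span of (8) is dense in $C^1(\mathcal X)$. So for any fixed $\eta''>0$, with positive probability $f$ and its first partial derivatives are uniformly within $\eta''$ of those of $\mu_0-2\eta''\sum_rx_r$. On this event $x^*=0$ and $\eta''x_1\le\Delta(x)\le3d\eta''$.

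Choose $\eta''$ so that $(2d+1)\eta''\le\eta$ and $3d\eta''\le c'/2$. Then $\|f-\mu_0\|_\infty\le\eta$, and every $b_{\mathbf i}$ raises the maximum by at least $c'/2$. By Theorem 4 and a union bound, with probability bounded away from zero,
$$\sum_{t=1}^T\Delta(x_t)\ge\frac{\eta''}{c_0}\sum_{\mathbf i}\sum_{t=1}^Tb_{\mathbf i}(x_t)\ge\eta''\lfloor n/4\rfloor^dL .$$
Hence $\mathrm{BR}_T=\Omega\big(L(\log L/\log\log L)^d\big)$. ∎
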